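\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\dom}{dom}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cP}{\mathcal P}
\newcommand{\Ob}{\overline\Omega}
\newcommand{\tx}{\widetilde x}
\newcommand{\tp}{\widetilde p}
\setlist[enumerate,1]{label={\textnormal{(\alph*)}}}

\begin{document}

\title{Equilibria of a variational mean field game of controls with free final time and singular pairwise interactions}
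\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a mean field game for crowd motion in which agents travel to a target set, choose their arrival time, and interact in pairs through positions and velocities. When the interaction cost is dominated by the individual costs, Mazanti, Pfeiffer, and Sadeghi Arjmand proved that equilibria exist and are the critical points of a potential. We extend both statements to interactions that blow up when two agents meet, such as Riesz repulsion and singular Cucker--Smale alignment. For these we impose conditions on the order of the singularity and on the domain, and a power upper bound on the individual running cost. In a bounded connected Lipschitz domain of dimension $d\geq2$, with quadratic running cost and interaction $\abs{x-\tx}^{-s}+\abs{x-\tx}^{-\alpha}\abs{p-\tp}^2$, where $s>0$ and $\alpha\geq0$, the result is sharp: for any nonempty closed proper target, equilibria exist for all initial distributions if and only if $s+\alpha<2$. Without the repulsive term, they exist for all $\alpha<2$. We also exhibit a non-Lipschitz domain in which the potential has a minimizer of finite value and the game has no equilibrium.
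\end{abstract}

\tableofcontents

\section{Introduction}

Mean field games (MFGs), introduced in \cite{LL,HMC}, describe large populations of rational agents, and crowd motion is one of their standard applications. Since pedestrians react to the velocities of their neighbors as well as to their positions, realistic models are MFGs of controls. Santambrogio and Shim \cite{SS} proposed a deterministic model of this kind, with a Cucker--Smale alignment cost and a bounded continuous kernel. They obtained equilibria by minimizing a potential over probability measures on trajectories.

Mazanti, Pfeiffer, and Sadeghi Arjmand \cite{MPS} extended this approach to general costs and a free final time. In their game, agents move in the closure of a bounded open set $\Omega\subset\R^d$. If $Q$ is the distribution of the trajectories of the crowd, an agent with trajectory $\gamma$ pays
\begin{equation}\label{eq:intro-cost}
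\int_0^{+\infty}\ell(t,\gamma,\dot\gamma)\diff t+\Psi(\tau(\gamma))+\int\!\!\int_0^{\tau(\gamma)\wedge\tau(\eta)}h(t,\gamma,\eta,\dot\gamma,\dot\eta)\diff t\diff Q(\eta),
\end{equation}
where $\tau(\gamma)$ is the time at which $\gamma$ first meets a target $\Xi$. They show that equilibria are the critical points of a potential $\cJ$ and that equilibria exist \cite[Theorems~3.23, 3.25, and 4.9]{MPS}. Their assumptions include $\ell\geq c\abs p^\theta$ with $\theta>1$, and an upper bound on $h$ of order at most $\theta$ in the velocities, uniformly in the positions.

This bound excludes interactions that become infinitely strong as two agents approach each other. Such interactions are a common way of modeling collision avoidance: see \cite{CCMP} for singular Cucker--Smale dynamics and \cite{KSG} for empirical evidence of a singular law between pedestrians. Our goal is to treat them. The model case is
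\begin{equation}\label{eq:model}
h(t,x,\tx,p,\tp)=\frac1{\abs{x-\tx}^{s}}+\frac{\abs{p-\tp}^\beta}{\abs{x-\tx}^{\alpha}}.
\end{equation}

Riesz kernels depending only on positions have appeared in MFGs as attractive couplings, for instance with a density constraint in \cite{CC} and with diffusion in \cite{Ber}. First-order MFGs of controls with regular costs are studied in \cite{GM,Gra}. For abstract non-atomic games, the link between equilibria and potentials is developed in \cite{BC} and, under low regularity assumptions, in \cite{MMP}. We are not aware of an earlier existence result covering \eqref{eq:intro-cost}--\eqref{eq:model}.

The direct method still provides a minimizer of $\cJ$ for singular $h$. The difficulty is to prove that it is an equilibrium. The argument of \cite{SS,MPS} moves a positive mass of unsatisfied agents to better trajectories, and the bound on $h$ ensures that these agents have finite interaction energy among themselves. For \eqref{eq:model}, this energy may be infinite, and then minimality says nothing about the deviation. This resembles the exceptional set of zero capacity in Frostman's theorem \cite{Lan}. It cannot be overcome by semicontinuity and compactness alone, as Proposition~\ref{prop:rough} shows.

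Our results are as follows.
\begin{enumerate}[label=(\roman*)]
\item For the abstract game of \cite{MPS}, domination by the individual costs can be replaced by a local boundedness condition, and uniform accessibility by the necessary condition that $\cJ$ be finite somewhere (Theorem~\ref{thm:abstract}).
\item Suppose that $\Omega$ is Lipschitz, that $\ell$ has growth of order $\theta$, and that $h$ is comparable to a kernel such as \eqref{eq:model}, with $0\leq s,\alpha<d$, $\beta\geq1$, and
\begin{equation}\label{eq:threshold}
s<\frac{\theta}{\theta-1},\qquad s(\beta-1)+\alpha<\beta.
\end{equation}
Then equilibria and critical points coincide (Theorem~\ref{thm:main}). If $\Omega$ is connected and some trajectory has finite individual cost, equilibria exist for every initial distribution (Theorem~\ref{thm:existence}). The target is any nonempty closed set, and $\beta$ may exceed $\theta$.
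\item For \eqref{eq:model} with $s>0$, the conditions $s<d$ and \eqref{eq:threshold} are necessary for existence as soon as the initial distribution has an atom outside the target (Proposition~\ref{prop:necessary}).
\end{enumerate}
Theorem~\ref{thm:main} contains \cite[Theorem~4.9]{MPS}, and it characterizes equilibria in two further singular situations. If the target lies in $\Omega$ and satisfies an interior cone condition, \eqref{eq:threshold} can be weakened to $\alpha<\beta$. If only the alignment term is singular and $\partial\Omega$ carries no initial mass, no regularity of $\Omega$ is needed.

The proof turns one profitable trajectory into a profitable deviation of positive mass and finite energy. We first spread the trajectory over a thin tube. This idea comes from Ambrosio and Figalli \cite{AF}, and was used for MFGs in \cite{CMS}. We then connect a small part of the crowd to the tube; for regular costs, a similar localization appears in \cite{Gra}. The connection is the main new step (Lemma~\ref{lem:splice}). It takes place inside a crowd about which only finiteness of the energy is known. We interpolate between the old and the new trajectory at a rate governed by their relative speed, which bounds the singular cost of the interpolation by costs that the two trajectories already pay.

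We do not settle existence for pure alignment with $\alpha\geq\beta$, or in the range $d\leq\alpha<\beta$. Uniqueness and the strong equilibria of \cite{MPS} are not discussed.

Section~\ref{sec:model} describes the model and the assumptions. Section~\ref{sec:abstract} deals with the abstract game, Section~\ref{sec:application} proves the main results, and Section~\ref{sec:sharp} contains the nonexistence results.

\medskip
\noindent\textbf{Notation.} We write $\R_+=[0,+\infty)$, $\theta'=\theta/(\theta-1)$, $a\wedge b=\min\{a,b\}$, and $a_+=\max\{a,0\}$, and we agree that $+\infty\cdot0=0$. The set where a function $L$ is finite is $\dom L$. The Borel probability measures on a Polish space $X$ form the space $\cP(X)$, with the weak topology, and $f_\#$ denotes pushforward. If $Q(A)>0$, we set $Q_A=Q|_A/Q(A)$. The space $\Gamma=\mathcal C(\R_+;\Ob)$ carries the topology of locally uniform convergence, and $e_0(\gamma)=\gamma(0)$. Absolute continuity on $\R_+$ is meant locally. We set $\dot\gamma(t)=0$ where $\gamma$ is not differentiable, so that $(t,\gamma)\mapsto\dot\gamma(t)$ is Borel. Throughout, $Z$ is a random vector uniformly distributed in the unit ball of $\R^d$, and the constant $C$ may change from line to line.

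\section{Mean field game model with singular pairwise interactions}
\label{sec:model}

The following assumptions are in force whenever we consider the MFG.
\begin{enumerate}[label=(H\arabic*)]
\item\label{H1} The set $\Omega\subset\R^d$ is open, bounded, and nonempty.
\item\label{H2} The target $\Xi$ is a nonempty closed subset of $\Ob$.
\item\label{H3} The cost $\ell\colon\R_+\times\Ob\times\R^d\to\R_+$ is measurable in $t$ and, for a.e.\ $t$, continuous in $(x,p)$ and convex in $p$. Moreover, $\ell(t,x,p)\geq c_0\abs p^\theta$ for some $c_0>0$ and $\theta>1$.
\item\label{H4} The cost $h\colon\R_+\times\Ob^2\times(\R^d)^2\to[0,+\infty]$ is Lebesgue$\,\otimes\,$Borel measurable, and $h(t,x,\tx,p,\tp)=h(t,\tx,x,\tp,p)$. For a.e.\ $t$, it is lower semicontinuous in $(x,\tx,p,\tp)$ and convex in $(p,\tp)$.
\item\label{H5} The cost $\Psi\colon\R_+\to\R_+$ is nondecreasing and lower semicontinuous, and $\liminf_{t\to+\infty}\Psi(t)/t>0$. We set $\Psi(+\infty)=+\infty$.
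\end{enumerate}
Compared with \cite{MPS}, we have dropped the finiteness and continuity of $h$, its upper bound, and the accessibility assumption.

For $\gamma,\eta\in\Gamma$, let $\tau(\gamma)=\inf\{t\geq0\mid\gamma(t)\in\Xi\}$ and
\[
L(\gamma)=\int_0^{+\infty}\ell(t,\gamma,\dot\gamma)\diff t+\Psi(\tau(\gamma)),\qquad
H(\gamma,\eta)=\int_0^{\tau(\gamma)\wedge\tau(\eta)}h(t,\gamma,\eta,\dot\gamma,\dot\eta)\diff t.
\]
Here $L(\gamma)=+\infty$ if $\gamma$ is not absolutely continuous, and $H=+\infty$ outside $\dom L\times\dom L$. For $Q\in\cP(\Gamma)$, we set
\begin{equation}\label{eq:FJ}
\begin{gathered}
F(\gamma,Q)=L(\gamma)+\int H(\gamma,\eta)\diff Q(\eta),\\
J(\gamma,\eta)=L(\gamma)+L(\eta)+H(\gamma,\eta),\qquad\cJ(Q)=\int J\diff(Q\otimes Q).
\end{gathered}
\end{equation}
Given $m_0\in\cP(\Ob)$, let $\cD$ be the set of $Q\in\cP(\Gamma)$ with ${e_0}_\#Q=m_0$ and $\cJ(Q)<+\infty$.

\begin{definition}
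An \emph{equilibrium} with initial condition $m_0$ is a measure $Q\in\cD$ such that $Q$-a.e.\ $\gamma$ minimizes $F(\cdot,Q)$ among all curves of $\Gamma$ starting at $\gamma(0)$.
\end{definition}

Since $\cJ(Q)$ is finite exactly when $\int F(\cdot,Q)\diff Q$ is, this is the notion used in \cite{MPS} (see Proposition~4.8 there).

To describe the singularities, we call \emph{weight of order} $\sigma\geq0$ a nonincreasing function $\psi\colon(0,+\infty)\to(0,+\infty)$ such that $r^\sigma\psi(r)$ is nondecreasing. We set $\psi(0)=\psi(0^+)$, which may be infinite. Such a weight satisfies
\begin{equation}\label{eq:doubling}
\psi(r)\leq M^\sigma\psi(Mr)\qquad\text{for }M\geq1,
\end{equation}
and $\psi(r)\leq Cr^{-\sigma}$ on bounded intervals.

\begin{enumerate}[label=(H\arabic*),start=6]
\item\label{H6} There are exponents $s\in[0,d)$, $\beta\geq1$, and $\alpha\in[0,d\wedge\beta)$, weights $k$ and $\varphi$ of orders $s$ and $\alpha$, and $C_1>0$ such that, with
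\[
G(x,\tx,p,\tp)=k(\abs{x-\tx})+\varphi(\abs{x-\tx})\abs{p-\tp}^\beta+1+\abs p^\theta+\abs{\tp}^\theta,
\]
we have everywhere
\[
\ell(t,x,p)\leq C_1(1+\abs p^\theta),\qquad h\leq C_1G,\qquad G\leq C_1\bigl(1+\ell(t,x,p)+\ell(t,\tx,\tp)+h\bigr).
\]
Moreover, for a.e.\ $t$, the function $h(t,\cdot)$ is continuous on $\{x\neq\tx\}$.
\end{enumerate}

\begin{remark}\label{rem:examples}
Let $\ell$ satisfy \ref{H3} and the upper bound in \ref{H6}, let the exponents be as in \ref{H6}, and write $z=x-\tx$, $w=p-\tp$. Besides \eqref{eq:model}, the following interactions satisfy \ref{H4} and \ref{H6}.
\begin{enumerate}
\item Singular alignment $\abs z^{-\alpha}\abs w^\beta$, with $k=1$ and $s=0$.
\item Riesz repulsion $\abs z^{-s}$, with $\varphi=1$, $\alpha=0$, and $\beta=1$. Likewise $(-\log\abs z)_+$, with $k(r)=1/s+(-\log r)_+$ and $s>0$ arbitrarily small.
\item For $\theta=2$ and $s>0$, the cost $\abs z^{-s}+\abs z^{-s/2}(-w\cdot z/\abs z)_+$, set to $+\infty$ at $z=0$. Its second term acts only on agents that approach each other. By Young's inequality, the weights of Riesz repulsion apply.
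\end{enumerate}
Any interaction allowed in \cite{MPS} can be added to each of these.
\end{remark}

We say that $\Omega$ is \emph{Lipschitz} if, near each boundary point and up to a rotation, it is the strict epigraph of a Lipschitz function. We say that $\Xi$ is \emph{thick} if $\Xi\subset\Omega$ and, for each $\xi\in\Xi$, there are $v\in\R^d$ and $r_0>0$ such that $\xi+r(v+z)\in\Xi$ for $0\leq r\leq r_0$ and $\abs z\leq1$. We consider three regimes.
\begin{enumerate}[label=(R\arabic*)]
\item\label{R1} For some $C>0$, $h(t,x,\tx,p,\tp)\leq C(1+\ell(t,x,p)+\ell(t,\tx,\tp))$ everywhere.
\item\label{R2} Assumption \ref{H6} holds with $k$ bounded, and $m_0(\partial\Omega)=0$.
\item\label{R3} Assumption \ref{H6} holds, $\Omega$ is Lipschitz, and either \eqref{eq:threshold} holds or $\Xi$ is thick.
\end{enumerate}
The setting of \cite{MPS} falls under \ref{R1}.

\section{A general non-atomic game with unbounded pairwise interactions}
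\label{sec:abstract}

As in \cite{MPS}, we first isolate the part of the argument that does not involve trajectories. Consider the following assumptions.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} The spaces $X$ and $Y$ are Polish, $\pi\colon X\to Y$ is continuous, and $m_0\in\cP(Y)$.
\item\label{A2} The function $L\colon X\to[0,+\infty]$ has compact sublevel sets $\{L\leq c\}$, $c\in\R$.
\item\label{A3} The function $H\colon X\times X\to[0,+\infty]$ is Borel and symmetric, and $J$ is lower semicontinuous.
\item\label{A4} The set $\dom L$ is a countable union of Borel sets $K$ such that $H$ is bounded on $K\times K$.
\end{enumerate}
Here $F$, $J$, and $\cJ$ are given by \eqref{eq:FJ}. We also set
\[
\cD=\{Q\in\cP(X)\mid\pi_\#Q=m_0,\ \cJ(Q)<+\infty\},\qquad V_Q(y)=\inf_{\pi(x)=y}F(x,Q).
\]

\begin{definition}
A measure $Q\in\cD$ is an \emph{equilibrium} if $F(x,Q)=V_Q(\pi(x))$ for $Q$-a.e.\ $x$. It is a \emph{critical point} of $\cJ$ if
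\begin{equation}\label{eq:critical}
\int F(x,Q)\diff Q'(x)\geq\int F(x,Q)\diff Q(x)\qquad\text{for all }Q'\in\cD.
\end{equation}
\end{definition}

Under the assumptions of \cite{MPS}, these are the critical points defined there, by \cite[Theorem~3.19]{MPS}. Note that \eqref{eq:critical} only tests against measures of finite energy.

\subsection{First properties}

The next lemma collects the arguments of \cite{SS,MPS} that need no bound on $H$.

\begin{lemma}\label{lem:basic}
Assume \ref{A1}--\ref{A3} and $\cD\neq\emptyset$. Then $\cJ$ has a minimizer in $\cD$, and $V_Q$ is Borel for every $Q\in\cD$. Minimizers and equilibria are critical points.
\end{lemma}

\begin{proof}
The sublevel sets of $\cJ$ are tight by \ref{A2} and Markov's inequality. The functional $\cJ$ is lower semicontinuous, because $J$ is nonnegative and lower semicontinuous and $Q\mapsto Q\otimes Q$ is continuous. The constraint $\pi_\#Q=m_0$ is closed, so Prokhorov's theorem yields a minimizer.

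Let $Q\in\cD$. By Fatou's lemma, $F(x,Q)=\int J(x,\cdot)\diff Q-\int L\diff Q$ is lower semicontinuous in $x$. It is bounded below by $L$, so its sublevel sets are compact. Hence $\{V_Q\leq c\}=\pi(\{F(\cdot,Q)\leq c\})$ is compact, and $V_Q$ is Borel. If $Q$ is an equilibrium and $Q'\in\cD$, then
\[
\int F(\cdot,Q)\diff Q'\geq\int V_Q\diff m_0=\int F(\cdot,Q)\diff Q.
\]

Finally, let $Q$ be a minimizer and $Q'\in\cD$. We may assume that the left-hand side of \eqref{eq:critical} is finite. Then $t\mapsto\cJ((1-t)Q+tQ')$ is a real polynomial on $[0,1]$. Its derivative at $0$, which equals $2\int F(\cdot,Q)\diff(Q'-Q)$, must be nonnegative.
\end{proof}

We will use criticality in the following localized form.

\begin{lemma}\label{lem:replace}
Assume \ref{A1}--\ref{A3}. Let $Q$ be a critical point and $A$ a Borel set with $Q(A)>0$. If $P\in\cP(X)$ satisfies $\pi_\#P=\pi_\#Q_A$ and $\int H\diff(P\otimes P)<+\infty$, then
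\[
\int F(\cdot,Q)\diff P\geq\int F(\cdot,Q)\diff Q_A.
\]
\end{lemma}

\begin{proof}
We may assume that the left-hand side is finite. Then $J$ is integrable for $Q\otimes Q$, $P\otimes Q$, $Q\otimes P$, and $P\otimes P$. The measure $Q'=Q|_{X\setminus A}+Q(A)P$ satisfies $Q'\leq Q+P$ and $\pi_\#Q'=m_0$, so $Q'\in\cD$. Now apply \eqref{eq:critical}.
\end{proof}

\subsection{Potential structure and existence of equilibria}

A critical point admits no profitable deviation into a set on which the interaction is bounded.

\begin{lemma}\label{lem:bounded}
Assume \ref{A1}--\ref{A3}. Let $Q$ be a critical point and $K$ a Borel set such that $H$ is bounded on $K\times K$. Then $Q$-a.e.\ $x$ satisfies $F(x,Q)\leq F(z,Q)$ for all $z\in K$ with $\pi(z)=\pi(x)$.
\end{lemma}

\begin{proof}
Otherwise, for some rational $c$ and $K_c=K\cap\{F(\cdot,Q)\leq c\}$, the set $\{F(\cdot,Q)>c\}\cap\pi^{-1}(\pi(K_c))$ is not $Q$-negligible. By the Jankov--von Neumann theorem \cite[Theorem~18.1]{Kec}, $\pi|_{K_c}$ has a universally measurable right inverse $\sigma$ on the analytic set $\pi(K_c)$. Choose a Borel set $B\subset\pi(K_c)$ with $m_0(\pi(K_c)\setminus B)=0$ on which $\sigma$ is Borel. Then $A=\{F(\cdot,Q)>c\}\cap\pi^{-1}(B)$ has positive measure. The measure $P=(\sigma\circ\pi)_\#Q_A$ is concentrated on $K_c$ and contradicts Lemma~\ref{lem:replace}.
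\end{proof}

\begin{theorem}\label{thm:abstract}
Assume \ref{A1}--\ref{A4}. Then the equilibria are exactly the critical points of $\cJ$, and an equilibrium exists if and only if $\cD\neq\emptyset$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:bounded}, applied to each set in \ref{A4}, shows that critical points are equilibria. The rest follows from Lemma~\ref{lem:basic}.
\end{proof}

The assumptions of \cite{MPS} imply \ref{A4}, with the sets $\{L\leq j\}$, and also $\cD\neq\emptyset$, by \cite[Corollary~3.13]{MPS}. On the other hand, \ref{A4} fails for singular repulsion, since then $H(\gamma,\gamma)=+\infty$ whenever $\tau(\gamma)>0$.

\section{Application to the mean field game model with singular interactions}
\label{sec:application}

From now on, $X=\Gamma$, $Y=\Ob$, and $\pi=e_0$.

\subsection{Preliminary results}

\begin{lemma}\label{lem:lsc}
Assume \ref{H1}--\ref{H5}. Then \ref{A1}--\ref{A3} hold. Under \ref{R1}, so does \ref{A4}.
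\end{lemma}

\begin{proof}
We use three facts from \cite[Lemmas~4.1 and 4.2, Corollary~4.4]{MPS}, none of which involves $h$. The function $\tau$ is lower semicontinuous. The sublevel sets of $L$ are compact. If $\gamma_j\to\gamma$ with $L(\gamma_j)$ bounded, then $\dot\gamma_j\rightharpoonup\dot\gamma$ in $L^\theta(0,T)$ for every $T$.

Let $(\gamma_j,\eta_j)\to(\gamma,\eta)$ with $J(\gamma_j,\eta_j)$ bounded, and let $0<T<\tau(\gamma)\wedge\tau(\eta)$. Then $T<\tau(\gamma_j)\wedge\tau(\eta_j)$ for large $j$. Ioffe's theorem \cite[Theorem~5.8]{AFP} states that $\int_0^Tf(t,u,v)\diff t$ is sequentially lower semicontinuous for strong $L^1$ convergence of $u$ and weak $L^1$ convergence of $v$, provided $f$ is measurable, $[0,+\infty]$-valued, lower semicontinuous in $(u,v)$, and convex in $v$. Applied to $h$, extended by $+\infty$ outside $\Ob^2$, it gives
\[
\int_0^Th(t,\gamma,\eta,\dot\gamma,\dot\eta)\diff t\leq\liminf_{j\to+\infty}H(\gamma_j,\eta_j).
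\]
Taking the supremum over $T$, we find that $J$ is lower semicontinuous. Hence $H$ is Borel.

By \ref{H5}, $\tau\leq C(1+L)$. Under \ref{R1}, it follows that $H$ is bounded on $\{L\leq j\}^2$ for every $j$.
\end{proof}

Under \ref{H6}, we write $G_t(\gamma,\eta)=G(\gamma(t),\eta(t),\dot\gamma(t),\dot\eta(t))$. The bound on $\tau$ gives
\begin{equation}\label{eq:GJ}
\int_0^{\tau(\gamma)\wedge\tau(\eta)}G_t(\gamma,\eta)\diff t\leq C(1+J(\gamma,\eta)).
\end{equation}
For $r>0$, let $G^r$ be obtained from $G$ by replacing $\abs{x-\tx}$ with $\abs{x-\tx}+r$, so that $G^r\leq G$. The next estimate is a form of the classical Muckenhoupt $A_1$ property of $\abs x^{-\sigma}$ for $\sigma<d$.

\begin{lemma}\label{lem:average}
Assume \ref{H6} and let $M\geq0$. There is $C>0$ such that, for all $x,\tx,p,\tp,v\in\R^d$, $r>0$, and $q\geq0$ with $\abs v\leq Mr$, and every random vector $W$ with $\abs W\leq q$,
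\[
\E\,G(x+v+rZ,\tx,p+W,\tp)\leq C\bigl[G^r(x,\tx,p,\tp)+\varphi(\abs{x-\tx}+r)q^\beta+q^\theta\bigr].
\]
\end{lemma}

\begin{proof}
After bounding $\abs W$ by $q$, it suffices to prove that $\E\,\psi(\abs{u+v+rZ})\leq C\psi(\abs u+r)$ for a weight $\psi$ of order $\sigma<d$. Set $w=u+v$. By \eqref{eq:doubling},
\[
\psi(\abs{w+rZ})\leq\left(\frac{\abs w+r}{\abs{w+rZ}}\right)^\sigma\psi(\abs w+r).
\]
The expectation of the first factor is at most $3^\sigma$ if $\abs w\geq2r$, and at most $3^\sigma\sup_{\abs y\leq2}\E\abs{y+Z}^{-\sigma}<+\infty$ otherwise. Since $\abs u+r\leq(M+1)(\abs w+r)$, we also have $\psi(\abs w+r)\leq(M+1)^\sigma\psi(\abs u+r)$.
\end{proof}

To keep perturbed trajectories in $\Ob$, we need a standard geometric fact.

\begin{lemma}\label{lem:inward}
Assume \ref{H1} and that $\Omega$ is Lipschitz. There are a Lipschitz map $n\colon\Ob\to\R^d$ and $\rho>0$ such that $x+r(n(x)+z)\in\Omega$ whenever $x\in\Ob$, $0<r\leq\rho$, and $\abs z\leq3$.
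\end{lemma}

\begin{proof}
Call $v$ inward at $y\in\Ob$ if, for some $\varepsilon>0$, we have $x+rv'\in\Omega$ whenever $x\in\Ob$, $\abs{x-y}<\varepsilon$, $0<r<\varepsilon$, and $\abs{v'-v}<\varepsilon$. Inward vectors exist at every point because $\Omega$ is Lipschitz, and they remain inward at nearby points. Those at a given point form a convex cone, as one sees by performing two translations in succession. A partition of unity thus gives a smooth field $n_0$ which is inward everywhere. By compactness, there is $\varepsilon>0$ such that $x+r(n_0(x)+w)\in\Omega$ for all $x\in\Ob$, $0<r<\varepsilon$, and $\abs w<\varepsilon$. Take $n=4n_0/\varepsilon$ and $\rho<\varepsilon^2/4$.
\end{proof}

We say that $y\in\Ob$ is \emph{regular} if there are $n_y\in\R^d$ and $\rho_y>0$ such that
\begin{equation}\label{eq:regular}
x+r(n_y+z)\in\Ob\qquad\text{for }x\in\Ob\cap B(y,\rho_y),\quad0\leq r\leq\rho_y,\quad\abs z\leq2.
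\end{equation}
Every point of $\Omega$ is regular. If $\Omega$ is Lipschitz, so is every point of $\Ob$, with $n_y=n(y)$.

\subsection{Deviations of finite energy}

Fix $Q\in\cD$. We control the cost paid by $\gamma\in\dom L$ up to a time $\Delta>0$ through
\[
I_\Delta(\gamma)=\int_0^\Delta(1+\abs{\dot\gamma}^\theta)\diff t+\int_\Gamma\int_0^{\Delta\wedge\tau(\eta)}G_t(\gamma,\eta)\diff t\diff Q(\eta).
\]
Note that $\abs{\gamma(t)-\gamma(0)}\leq I_\Delta(\gamma)$ for $t\leq\Delta$. If $F(\gamma,Q)<+\infty$ and $\gamma(0)\notin\Xi$, then $I_{\tau(\gamma)}(\gamma)$ is finite by \eqref{eq:GJ}, and dominated convergence gives
\begin{equation}\label{eq:I-small}
I_\Delta(\gamma)\downarrow0\qquad\text{as }\Delta\downarrow0.
\end{equation}

Our first construction replaces a single trajectory by a random one of finite energy and almost the same cost. The initial point is allowed to move slightly.

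\begin{lemma}\label{lem:tube}
Assume \ref{H1}--\ref{H5} and either \ref{R2} or \ref{R3}. Let $Q\in\cD$, and let $\omega\in\Gamma$ satisfy $F(\omega,Q)<+\infty$ and $\omega(0)\notin\Xi$. There are $\Lambda>0$ and, for all small $\delta>0$, random curves $\omega_\delta\in\dom L$ such that:
\begin{enumerate}
\item\label{it:close} $\abs{\omega_\delta(t)-\omega(t)}\leq\Lambda\delta$ for all $t\geq0$;
\item\label{it:energy} $\E\,J(\omega_\delta,\omega_\delta^*)<+\infty$, where $\omega_\delta^*$ is an independent copy of $\omega_\delta$;
\item\label{it:initial} $\limsup_{\delta\to0}\E\,I_\Delta(\omega_\delta)\leq\Lambda I_\Delta(\omega)$ for every $\Delta\in(0,\tau(\omega)]$;
\item\label{it:cost} $\limsup_{\delta\to0}\E\,F(\omega_\delta,Q)\leq F(\omega,Q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T=\tau(\omega)\in(0,+\infty)$. If $k$ is bounded, then $H(\omega,\omega)\leq C\int_0^T(1+\abs{\dot\omega}^\theta)\diff t<+\infty$, and we take $\omega_\delta=\omega$. Suppose now that $k(0)=+\infty$, so that \ref{R3} holds. Choose a bounded Lipschitz map $\nu\colon\R_+\to\R^d$ with $\abs{\nu(t)-n(\omega(t))}\leq1$ on $[0,T+1]$. We define a profile $b$ as follows.

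If \eqref{eq:threshold} holds, we can choose $a>\max\{1/\theta',(\beta-1)/(\beta-\alpha)\}$ with $as<1$. This means that
\begin{equation}\label{eq:a}
\int_0^1\bigl(t^{-as}+t^{-a\alpha+\beta(a-1)}+t^{\theta(a-1)}\bigr)\diff t<+\infty.
\end{equation}
We then set $b(t)=(T-t)_+^a$. Otherwise $\Xi$ is thick, and we set $b(t)=(T+1-t)_+$. In that case $\omega$ stays in a compact subset of $\Omega$ for $t$ near $T$. We modify $\nu$ at these times, keeping it Lipschitz, so that $\nu(T)$ is the vector $v$ associated with $\omega(T)$ in the definition of thickness.

In both cases, let
\[
\omega_\delta(t)=\omega(t)+\delta b(t)(\nu(t)+Z).
\]
For small $\delta$, this curve lies in $\Ob$ by Lemma~\ref{lem:inward}. It satisfies \ref{it:close}, belongs to $\Xi$ at time $T$, and equals $\omega$ after $T+1$. Moreover, $\abs{\dot\omega_\delta-\dot\omega}\leq C\delta(b+\abs{\dot b})$ and $b+\abs{\dot b}\in L^\theta(\R_+)$, so $L(\omega_\delta)$ is bounded by a deterministic constant. The function
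\[
f=b^{-s}+b^{-\alpha}(b+\abs{\dot b})^\beta+(b+\abs{\dot b})^\theta
\]
is integrable on $(0,T)$. By Lemma~\ref{lem:average}, for a.e.\ $t<T$ and all $(\tx,\tp)$,
\begin{equation}\label{eq:tube}
\E\,G(\omega_\delta(t),\tx,\dot\omega_\delta(t),\tp)\leq C\bigl[G^{\delta b(t)}(\omega(t),\tx,\dot\omega(t),\tp)+(\delta^{\beta-\alpha}+\delta^\theta)f(t)\bigr],
\end{equation}
with $C$ independent of $\delta$. Since $G^{\delta b(t)}\leq G$ and $\alpha<\beta$, integrating \eqref{eq:tube} and the bound on $\dot\omega_\delta$ gives \ref{it:initial}.

Taking $(\tx,\tp)=(\omega_\delta^*(t),\dot\omega_\delta^*(t))$ in \eqref{eq:tube}, we obtain $\E\,G_t(\omega_\delta,\omega_\delta^*)\leq C_\delta(1+\abs{\dot\omega(t)}^\theta+f(t))$ for a constant $C_\delta$. As $\tau(\omega_\delta)\leq T$, this proves \ref{it:energy}.

It remains to prove \ref{it:cost}. Dominated convergence on $[0,T+1]$ and the monotonicity of $\Psi$ give $\limsup_{\delta\to0}\E\,L(\omega_\delta)\leq L(\omega)$. The expected interaction cost is at most
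\begin{equation}\label{eq:tube-interaction}
\int_\Gamma\int_0^{T\wedge\tau(\eta)}\E\,h(t,\omega_\delta,\eta,\dot\omega_\delta,\dot\eta)\diff t\diff Q(\eta).
\end{equation}
Since $k(0)=+\infty$ and $I_T(\omega)<+\infty$, we have $\omega(t)\neq\eta(t)$ for a.e.\ $(t,\eta)$ in the domain of integration. By the continuity in \ref{H6}, the integrand converges a.e.\ to $h(t,\omega,\eta,\dot\omega,\dot\eta)$. By \eqref{eq:tube}, it is dominated by the integrable function $C(G_t(\omega,\eta)+f(t))$. Hence \eqref{eq:tube-interaction} tends to $\int H(\omega,\cdot)\diff Q$.
\end{proof}

The second construction passes from one trajectory to another. Its estimate holds pointwise, against every position and velocity of a third agent.

\begin{lemma}\label{lem:splice}
Assume \ref{H1} and \ref{H6}, and let $y$ satisfy \eqref{eq:regular}. There is $C_2>0$, depending only on $\abs{n_y}$, $d$, and the exponents, with the following property. Let
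\begin{equation}\label{eq:delta}
0<\delta\leq\Delta\wedge\rho_y,\qquad\varphi(\delta)(\delta/\Delta)^\beta\leq1.
\end{equation}
Let $\gamma,\omega\in\Gamma$ be absolutely continuous, with values in $B(y,\rho_y)$ on $[0,\Delta]$ and with $\abs{\gamma(0)-\omega(0)}\leq\delta$. Then there is an absolutely continuous curve $\chi\in\Gamma$, which is a Borel function of $(\gamma,\omega,Z)$, such that $\chi(0)=\gamma(0)$, $\chi=\omega$ on $[\Delta,+\infty)$, and, for a.e.\ $t\in[0,\Delta]$ and all $\tx,\tp\in\R^d$,
\begin{align}
\abs{\dot\chi(t)}&\leq C_2\bigl(1+\abs{\dot\gamma(t)}+\abs{\dot\omega(t)}\bigr),\label{eq:splice-speed}\\
\E\,G(\chi(t),\tx,\dot\chi(t),\tp)&\leq C_2\bigl[G(\gamma(t),\tx,\dot\gamma(t),\tp)+G(\omega(t),\tx,\dot\omega(t),\tp)\bigr].\label{eq:splice}
\end{align}
\end{lemma}

\begin{proof}
Set $N=\beta/(\beta-\alpha)\geq1$ and
\[
u(t)=1\wedge\left(\frac t\Delta+\frac1\delta\int_0^t\abs{\dot\gamma-\dot\omega}\right),\qquad\mu=\frac12\bigl(2\min\{u,1-u\}\bigr)^N,\qquad r=2\delta\mu.
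\]
The function $u$ increases strictly until it reaches $1$, at a time $t_1\leq\Delta$. Its definition ensures that
\begin{equation}\label{eq:gap}
\abs{\gamma-\omega}\leq2\delta\qquad\text{on }[0,t_1].
\end{equation}
Let $(\zeta,\bar\zeta)=(\gamma,\omega)$ where $u\leq1/2$ and $(\zeta,\bar\zeta)=(\omega,\gamma)$ where $u>1/2$, and define
\[
\chi=\zeta+\mu(\bar\zeta-\zeta)+r(n_y+Z).
\]
The two expressions agree when $u=1/2$, so $\chi$ is absolutely continuous. It starts at $\gamma(0)$ and equals $\omega$ after $t_1$. By \eqref{eq:gap}, $\abs{\mu(\bar\zeta-\zeta)}\leq r\leq\delta$, so \eqref{eq:regular} shows that $\chi$ stays in $\Ob$. Each value $\chi(t)$ is Borel in $(\gamma,\omega,Z)$, hence so is $\chi$.

It suffices to prove the estimates on $(0,t_1)$, where $r>0$. Almost everywhere on this interval,
\[
\abs{\dot\mu}=N(2\mu)^{\alpha/\beta}\dot u,\qquad\delta\dot u=\abs{\dot\gamma-\dot\omega}+\delta/\Delta.
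\]
Using \eqref{eq:gap} and $\mu\leq\mu^{\alpha/\beta}$, we deduce that
\[
\abs{\dot\chi-\dot\zeta}\leq\mu\abs{\dot\gamma-\dot\omega}+2\delta(2+\abs{n_y})\abs{\dot\mu}\leq q,\qquad\text{where }q=C\mu^{\alpha/\beta}\bigl(\abs{\dot\gamma-\dot\omega}+\delta/\Delta\bigr).
\]
This gives \eqref{eq:splice-speed}. Lemma~\ref{lem:average}, with $M=1+\abs{n_y}$, yields
\[
\E\,G(\chi,\tx,\dot\chi,\tp)\leq C\bigl[G(\zeta,\tx,\dot\zeta,\tp)+\varphi(\abs{\zeta-\tx}+r)q^\beta+q^\theta\bigr].
\]
The first and last terms are controlled by the right-hand side of \eqref{eq:splice}. For the middle one, \eqref{eq:doubling} with $M=1/\mu$, the monotonicity of $\varphi$, and \eqref{eq:gap} give
\[
\mu^\alpha\varphi(\abs{\zeta-\tx}+2\delta\mu)\leq\varphi(\abs{\zeta-\tx}+2\delta)\leq\min\bigl\{\varphi(\abs{\gamma-\tx}),\varphi(\abs{\omega-\tx}),\varphi(\delta)\bigr\}.
\]
Since $\abs{\dot\gamma-\dot\omega}\leq\abs{\dot\gamma-\tp}+\abs{\dot\omega-\tp}$, the middle term is at most
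\[
C\bigl[\varphi(\abs{\gamma-\tx})\abs{\dot\gamma-\tp}^\beta+\varphi(\abs{\omega-\tx})\abs{\dot\omega-\tp}^\beta+\varphi(\delta)(\delta/\Delta)^\beta\bigr].
\]
We conclude by \eqref{eq:delta} and the inequality $G\geq1$.
\end{proof}

For fixed $\Delta$, condition \eqref{eq:delta} holds for all small $\delta$, because $\varphi(\delta)\leq C\delta^{-\alpha}$ and $\alpha<\beta$.

\subsection{Existence of equilibria}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $m_0\in\cP(\Ob)$. Assume \ref{H1}--\ref{H5} and one of \ref{R1}, \ref{R2}, \ref{R3}. Then the equilibria with initial condition $m_0$ are exactly the critical points of $\cJ$. An equilibrium exists if and only if $\cD\neq\emptyset$, and in that case every minimizer of $\cJ$ in $\cD$ is an equilibrium.
\end{theorem}

\begin{proof}
Under \ref{R1}, apply Lemma~\ref{lem:lsc}, Lemma~\ref{lem:basic}, and Theorem~\ref{thm:abstract}. Assume \ref{R2} or \ref{R3}. By Lemmas~\ref{lem:basic} and \ref{lem:lsc}, we only need to show that a critical point $Q$ is an equilibrium. Suppose that it is not.

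\smallskip
\noindent\emph{Step 1: Localization.}
For $K=\{\gamma\in\dom L\mid\gamma(0)\in\Xi\}$, we have $H=0$ on $K\times K$. By Lemma~\ref{lem:bounded}, $Q$-a.e.\ curve starting in $\Xi$ is optimal. Hence there are rationals $c,\varepsilon>0$ such that
\[
A_0=\{\gamma\mid\gamma(0)\notin\Xi,\ V_Q(\gamma(0))<c,\ c+\varepsilon<F(\gamma,Q)<+\infty\}
\]
has positive measure. By \eqref{eq:I-small} and Egorov's theorem, there is a Borel set $A_1\subset A_0$ of positive measure on which $I_\Delta\to0$ uniformly as $\Delta\to0$.

For $Q$-a.e.\ $\gamma\in A_1$, the point $\gamma(0)$ is regular and belongs to the support of ${e_0}_\#(Q|_{A_1})$. Fix one such point $y$, and decrease $\rho_y$ so that $B(y,\rho_y)\cap\Xi=\emptyset$. Choose $\omega$ with $\omega(0)=y$ and $F(\omega,Q)<c$, and let $\Lambda$ and $\omega_\delta$ be given by Lemma~\ref{lem:tube}.

\smallskip
\noindent\emph{Step 2: Construction of the deviation.}
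Let $\varepsilon_1\in(0,\rho_y/2)$, to be fixed in Step~3, and choose $\Delta>0$ such that $I_\Delta\leq\varepsilon_1$ on $A_1\cup\{\omega\}$. For $\delta>0$, the set
\[
A=\{\gamma\in A_1\mid\abs{\gamma(0)-y}<\delta\}
\]
has positive measure. Let $\gamma$ now be a random curve with law $Q_A$, independent of $\omega_\delta$. For small $\delta$, both curves stay in $B(y,\rho_y)$ on $[0,\Delta]$, so their exit times exceed $\Delta$; the same holds for $\omega$. Also, $\abs{\gamma(0)-\omega_\delta(0)}\leq(1+\Lambda)\delta$.

Apply Lemma~\ref{lem:splice} to $\gamma$ and $\omega_\delta$, with $(1+\Lambda)\delta$ in place of $\delta$ and with a new independent copy of $Z$. We obtain a random curve $\chi$ whose law $P$ satisfies ${e_0}_\#P={e_0}_\#Q_A$. Since $\chi=\omega_\delta$ after $\Delta$, we have $\tau(\chi)\leq\tau(\omega_\delta)$, and $\chi\in\dom L$ by \eqref{eq:splice-speed}.

\smallskip
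\noindent\emph{Step 3: The deviation is profitable.}
The upper bounds in \ref{H6}, the nonnegativity of $\ell$ and $h$, and the monotonicity of $\Psi$ give
\[
F(\chi,Q)\leq F(\omega_\delta,Q)+C_1I_\Delta(\chi).
\]
By \eqref{eq:splice-speed} and \eqref{eq:splice}, $\E\,I_\Delta(\chi)\leq C_3(\E\,I_\Delta(\gamma)+\E\,I_\Delta(\omega_\delta))$, where $C_3$ depends only on $C_2$ and $\theta$. Lemma~\ref{lem:tube}\ref{it:initial} and \ref{it:cost} therefore yield
\[
\limsup_{\delta\to0}\E\,F(\chi,Q)\leq c+C_1C_3(1+\Lambda)\varepsilon_1.
\]
The constants do not depend on $\varepsilon_1$ or $\Delta$. We fix $\varepsilon_1$ so that the right-hand side is less than $c+\varepsilon$. We then fix $\delta$ so small that $\E\,I_\Delta(\omega_\delta)<+\infty$ and
\begin{equation}\label{eq:profit}
\int F(\cdot,Q)\diff P<c+\varepsilon<\int F(\cdot,Q)\diff Q_A.
\end{equation}

\smallskip
\noindent\emph{Step 4: The deviation has finite energy.}
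Let $(\gamma^*,\omega_\delta^*,\chi^*)$ be an independent copy of $(\gamma,\omega_\delta,\chi)$. Then
\[
H(\chi,\chi^*)\leq H(\omega_\delta,\omega_\delta^*)+C_1\int_0^\Delta G_t(\chi,\chi^*)\diff t.
\]
The first term has finite expectation by Lemma~\ref{lem:tube}\ref{it:energy}. Since $G_t$ is symmetric, we may apply \eqref{eq:splice} to each of its arguments in turn, which gives
\[
\E\int_0^\Delta G_t(\chi,\chi^*)\diff t\leq C_2^2\,\E\int_0^\Delta\bigl[G_t(\gamma,\gamma^*)+2G_t(\omega_\delta,\gamma^*)+G_t(\omega_\delta,\omega_\delta^*)\bigr]\diff t.
\]
All curves on the right have exit times larger than $\Delta$, and the law of $\gamma^*$ is at most $Q/Q(A)$. The expected integral of the first two terms is thus at most $Q(A)^{-1}(\E\,I_\Delta(\gamma)+2\E\,I_\Delta(\omega_\delta))<+\infty$. That of the last term is finite by \eqref{eq:GJ} and Lemma~\ref{lem:tube}\ref{it:energy}.

Hence $\int H\diff(P\otimes P)<+\infty$, and \eqref{eq:profit} contradicts Lemma~\ref{lem:replace}.
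\end{proof}

In a connected Lipschitz domain, we can verify the condition $\cD\neq\emptyset$.

\begin{theorem}\label{thm:existence}
Assume \ref{H1}--\ref{H6}, that $\Omega$ is connected and Lipschitz, and that $\dom L\neq\emptyset$.
\begin{enumerate}
\item\label{it:all} If \eqref{eq:threshold} holds, there is an equilibrium for every $m_0\in\cP(\Ob)$.
\item\label{it:density} If $\Xi$ is thick, there is an equilibrium for every $m_0\in\cP(\Ob)$ with bounded Lebesgue density.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, it suffices to construct a random curve $\chi$ whose law is in $\cD$. Fix $\gamma_0\in\dom L$, and set $T=\tau(\gamma_0)$ and $\xi=\gamma_0(T)\in\Xi$. Let $n$ and $\rho$ be as in Lemma~\ref{lem:inward}, with $\rho$ so small that $\rho n$ is $\frac12$-Lipschitz.

The set $\{y+\rho n(y)\mid y\in\Ob\}$ is compact in $\Omega$. Cover it by finitely many closed balls contained in $\Omega$, and join their centers to $\xi+\rho n(\xi)$ by polygonal paths in $\Omega$. From $y+\rho n(y)$, go straight to the center of the first ball containing this point and then follow the corresponding path. This defines uniformly Lipschitz curves $c_y\colon[1,2]\to\Omega$, Borel in $y$. They stay at a distance larger than $\varepsilon\rho$ from $\partial\Omega$, for some $\varepsilon\in(0,1]$.

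For \ref{it:all}, take $a$ as in \eqref{eq:a}, and set $w(t)=\min\{t,1,3-t\}$ and $r=\rho w^a$ on $[0,3]$. Extend $c_y$ by $y+r(t)n(y)$ on $[0,1]$ and by $\xi+r(t)n(\xi)$ on $[2,3]$. With $y$ distributed according to $m_0$ and independent of $Z$, let
\[
\chi(t)=c_y(t)+\varepsilon r(t)Z,\qquad t\in[0,3].
\]
This curve joins $y$ to $\xi$ in $\Ob$. On $[3,T+4]$, let $\chi$ be the affine reparametrization of $\gamma_0|_{[T,T+4]}$, and let $\chi=\gamma_0$ afterwards. We have $\tau(\chi)\leq3$, and $\abs{\dot\chi}\leq Cw^{a-1}$ on $(0,3)$. By \eqref{eq:a} and the bounds on $\ell$, $L(\chi)$ is bounded. For an independent copy $\chi^*$, Lemma~\ref{lem:average} gives
\[
\E\,G_t(\chi,\chi^*)\leq C\bigl(1+w^{-as}+w^{-a\alpha+\beta(a-1)}+w^{\theta(a-1)}\bigr)\qquad\text{a.e.\ on }(0,3).
\]
The right-hand side is integrable by \eqref{eq:a}, so the law of $\chi$ is in $\cD$.

For \ref{it:density}, use the same construction with $a=1$. A thick target has an interior point, and we make all the curves $c_y$ pass through it during $[1,2]$. For small $\varepsilon$, we then have $\tau(\chi)\leq2$. On $[0,2]$, the speed of $\chi$ is bounded, and the law of $\chi(t)$ has a density bounded uniformly in $t$. For $t\leq1$, this is because $y\mapsto y+r(t)n(y)$ has a $2$-Lipschitz inverse; for $t\geq1$, it is because of the term $\varepsilon\rho Z$. Since $k(\abs\cdot)$ and $\varphi(\abs\cdot)$ are locally integrable on $\R^d$, $\E\,G_t(\chi,\chi^*)$ is bounded on $[0,2]$, and again the law of $\chi$ is in $\cD$.
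\end{proof}

\section{Sharpness of the assumptions}
\label{sec:sharp}

We will use the classical fact that a nonzero finite measure $m$ carried by a set of finite $\sigma$-dimensional Hausdorff measure, $\sigma>0$, satisfies $\iint\abs{x-\tx}^{-\sigma}\diff m\diff m=+\infty$ \cite[Theorem~8.7]{Mat}. For $Q\in\cP(\Gamma)$, let $m_t^Q$ be the image of $Q|_{\{\tau>t\}}$ under $\gamma\mapsto\gamma(t)$. By Tonelli's theorem,
\begin{equation}\label{eq:eulerian}
\iint\int_0^{\tau(\gamma)\wedge\tau(\eta)}\frac{\diff t}{\abs{\gamma-\eta}^s}\diff Q(\gamma)\diff Q(\eta)=\int_0^{+\infty}\iint\frac{\diff m_t^Q(x)\diff m_t^Q(\tx)}{\abs{x-\tx}^s}\diff t.
\end{equation}
We begin with the exponents.

\begin{proposition}\label{prop:necessary}
Assume \ref{H1}--\ref{H5} and that, for some $s>0$, $\alpha\geq0$, $\beta\geq1$, and $C>0$,
\[
\abs{x-\tx}^{-s}+\abs{x-\tx}^{-\alpha}\abs{p-\tp}^\beta\leq C\bigl(1+\ell(t,x,p)+\ell(t,\tx,\tp)+h(t,x,\tx,p,\tp)\bigr)
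\]
everywhere. If an equilibrium exists for some $m_0$ having an atom outside $\Xi$, then $s<d$ and \eqref{eq:threshold} holds.
\end{proposition}

\begin{proof}
Let $Q$ be such an equilibrium. Since $\cJ(Q)<+\infty$, the quantity \eqref{eq:eulerian} is finite. The measure $m_t^Q$ is nonzero for small $t$ and has bounded support, so $s<d$.

The pairs of curves starting at the atom have positive $Q\otimes Q$ measure, so one such pair satisfies $J(\gamma,\eta)<+\infty$. With $z=\gamma-\eta$ and $T=\tau(\gamma)\wedge\tau(\eta)>0$, we have $z(0)=0$ and
\[
\int_0^T\bigl(\abs z^{-s}+\abs z^{-\alpha}\abs{\dot z}^\beta+\abs{\dot z}^\theta\bigr)\diff t<+\infty.
\]
In particular, $z\neq0$ a.e. By Young's inequality, $\abs z^{-s/\theta'}\abs{\dot z}$ and $\abs z^{-(s(\beta-1)+\alpha)/\beta}\abs{\dot z}$ are integrable on $(0,T)$. If \eqref{eq:threshold} fails, then $\abs{\dot z}/\abs z$ is integrable, since $z$ is bounded. Hence $\log\abs z$ is bounded on each component of $\{t\in(0,T)\mid z(t)\neq0\}$. This is impossible, because $z$ vanishes at the left endpoint of such a component.
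\end{proof}

Together with Theorem~\ref{thm:existence}, this gives the threshold announced in the abstract.

\begin{corollary}
Let $d\geq2$, let $\Omega$ be a bounded connected Lipschitz open set, and let $\Xi\subsetneq\Ob$ be nonempty and closed. Let $\ell(t,x,p)=\abs p^2$, let $\Psi$ satisfy \ref{H5}, and let $s>0$ and $\alpha\geq0$.
\begin{enumerate}
\item For $h=\abs{x-\tx}^{-s}+\abs{x-\tx}^{-\alpha}\abs{p-\tp}^2$, equilibria exist for every $m_0$ if and only if $s+\alpha<2$.
\item For $h=\abs{x-\tx}^{-s}$, equilibria exist for every $m_0$ if and only if $s<2$.
\item For $h=\abs{x-\tx}^{-\alpha}\abs{p-\tp}^2$ with $\alpha<2$, equilibria exist for every $m_0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Constant curves in $\Xi$ belong to $\dom L$. Existence follows from Remark~\ref{rem:examples} and Theorem~\ref{thm:existence}\ref{it:all}. Necessity follows from Proposition~\ref{prop:necessary}, with $m_0$ a Dirac mass outside $\Xi$, and with $\alpha=0$, $\beta=1$ in the second case.
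\end{proof}

Finally, the Lipschitz condition cannot be deleted from \ref{R3}. The domain below has a shortcut that one agent can take but a positive mass of agents cannot.

\begin{proposition}\label{prop:rough}
Let $d=2$, $\ell=\abs p^2$, $\Psi(t)=t$, and $h=\abs{x-\tx}^{-1}$. There are $\Omega$, $\Xi$, and $m_0$ for which \ref{H1}--\ref{H6} and \eqref{eq:threshold} hold and $\cJ$ has a minimizer in $\cD$, but no equilibrium exists.
\end{proposition}

\begin{proof}
Let $R=(0,4)\times(-1,1)$ and $S=[-1,0]\times\{0\}$. Take a dense sequence $(t_j)$ in $(-1,0)$ and open discs $B_j$ centered at $(t_j,2^{-j})$, whose closures are pairwise disjoint and contained in $\{x_1<0<x_2\}$. Set
\[
\Omega=R\cup\bigcup_jB_j,\qquad\Xi=\{(-1,0),(4,0)\},
\]
and let $m_0$ be the Dirac mass at the origin. Then $\Ob=\overline R\cup S\cup\bigcup_j\overline B_j$, and each $\overline B_j$ is open and closed in $\Ob$. Curves starting at the origin therefore stay in $\overline R\cup S$. Theorem~\ref{thm:existence}, applied to $R$ with target $\{(4,0)\}$, shows that $\cD\neq\emptyset$. Hence $\cJ$ has a minimizer in $\cD$ by Lemmas~\ref{lem:basic} and \ref{lem:lsc}.

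Let $Q\in\cD$. By \eqref{eq:eulerian} with $s=1$, $m_t^Q(S)=0$ for a.e.\ $t$. Thus, for $Q$-a.e.\ $\gamma$, the open set of times $t<\tau(\gamma)$ at which the first coordinate of $\gamma$ is negative is negligible, hence empty. Such a curve stays in $\overline R$ until it exits at $(4,0)$, so
\[
F(\gamma,Q)\geq\int_0^{\tau(\gamma)}(\abs{\dot\gamma}^2+1)\diff t\geq2\int_0^{\tau(\gamma)}\abs{\dot\gamma}\diff t\geq8.
\]
On the other hand, the curve $\omega(t)=(-(t\wedge1)^{3/4},0)$ exits at time $1$, and its distance to $\overline R$ is $t^{3/4}$ for $t\leq1$. Consequently
\[
F(\omega,Q)\leq\frac98+1+\int_0^1t^{-3/4}\diff t=\frac{49}8<8,
\]
and $Q$ is not an equilibrium.
\end{proof}

\end{document}
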